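\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rea}{Re}
\DeclareMathOperator{\ima}{Im}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{df}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Characterization and realization of the sets of\\ uniform exponential stability of time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
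We determine which subsets of the complex plane occur as the set of uniformly exponentially stable eigenvalues of a time scale with graininess at most $h$. They are the nonempty proper open sets $S$ that contain every $\lambda$ for which a power of $|1+\mu\lambda|$ is bounded on $0\leq\mu\leq h$ by a product of factors $|1+\mu\lambda_i|$ with $\lambda_i\in S$. Then we study the geometry of these sets for time scales with an arbitrary finite bound on the graininess. Their traces on the real axis are exactly the open sets of negative numbers that contain an interval $(-\varepsilon,0)$. The bounded sets with smooth boundary are classified explicitly, up to a linear compression towards the real axis.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A time scale is a closed subset of the real line that plays the role of time. Systems on time scales include differential equations, difference equations and their nonuniformly sampled or mixed versions (see Appendix). If the gaps of a time scale $\T$ are bounded, the system $x^\Delta=Ax$ is uniformly exponentially stable exactly when the spectrum of $A$ lies in a certain set $\cS_\T\subset\C$ \cite{DKS}. We call it the stability set of $\T$. It also enters the rank condition for stabilizability \cite{BPW,Bar}. It is a half-plane in continuous time and a disc for uniform sampling.

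Bartosiewicz \cite{Bar} proved that stability of a \emph{positive} system is decided by the same algebraic test on all such time scales. His proof needs only a disc contained in $\cS_\T$ and a half-plane containing it, and he notes that the set itself is often unknown. The same difficulty leads other authors to replace the true region of stability by a disc, see e.g. \cite{DGMR}. Here we ask which sets can be stability sets.

Theorem~\ref{thchar} answers this question for all time scales with bounded graininess. A nonempty proper open set $S\subset\C$ is the stability set of a time scale with graininess at most $h$ if and only if
\begin{equation}\label{rule}
\begin{gathered}
\lambda_1,\ldots,\lambda_n\in S\quad\text{and}\quad
|1+\mu\lambda|^k\leq\prod_{i=1}^n|1+\mu\lambda_i|\ \text{ for all }\mu\in[0,h]\\
\text{imply}\quad\lambda\in S,
\end{gathered}
\end{equation}
for all integers $k,n\geq1$ and all $\lambda\in\C$.

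We then describe these sets geometrically. Apart from the half-plane, each of them has the form $\{x+iy: x<0,\ y^2<|x|\,r(|x|)\}$, where $r(0)>0$ and $r$ is locally semiconcave where it is positive (Theorem~\ref{thshape}). Conversely, \emph{every} semiconcave function on an interval $[0,R]$ with $r(0)>0>r(R)$ defines a stability set after multiplication by a small constant (Theorem~\ref{threal}). The prescribed set is obtained exactly, with a discrete time scale. This gives a complete list of the bounded stability sets with smooth boundary, up to the maps $x+iy\mapsto x+i\eta y$ (Corollary~\ref{csmooth}). We also find all possible traces of stability sets on the real axis (Theorem~\ref{thtrace}). In particular, there are time scales on which no algebraic stability test exists once positivity is dropped, even for scalar systems.

P\"otzsche, Siegmund and Wirth \cite{PSW} described nonuniform exponential stability by a time average. They showed that the resulting set may be disconnected and that its components are simply connected. Our Theorem~\ref{thformula} is the uniform counterpart of their formula. Openness of $\cS_\T$ and the inscribed disc come from \cite{DKS,DKSW}. Regions for special nonuniform time scales were computed in \cite{DGMJ}. Random time scales and the osculating circle at the origin were studied by Poulsen, Davis and Gravagne, see \cite{Pou}. These works pass from a time scale to its region. To our knowledge the inverse problem has not been solved before.

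Potential theory was applied to stability regions of numerical methods by Jeltsch and Nevanlinna \cite{JN}. The idea of continuing a Green function into a domain by reflection, which we use in Section~\ref{sreal}, is known from the study of electrostatic skeletons \cite{LR}. We need the skeleton to lie on the real axis, with estimates that stay uniform when the domain pinches.

\section{Preliminaries}

All time scales below satisfy $\sup\T=+\infty$ and $\bar\mu_\T:=\sup_{t\in\T}\mu_\T(t)<+\infty$. By $h>0$ we denote an upper bound for $\bar\mu_\T$. A time scale is \emph{discrete} if it is an increasing sequence tending to $+\infty$. The open left half-plane is denoted by $\C_-$.

For $s\leq t$ in $\T$, the solution of $x^\Delta=\lambda x$, $x(s)=1$, is
\begin{equation}\label{eexp}
e_\lambda(t,s)=\exp\big(\lambda\,|[s,t]\cap\T|\big)\prod_{\tau\in[s,t)\cap\T}(1+\mu_\T(\tau)\lambda),
\end{equation}
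where $|\cdot|$ applied to a set means Lebesgue measure.

\begin{df}
The \emph{stability set} $\cS_\T$ consists of all $\lambda\in\C$ for which there are $K,\kappa>0$ such that $|e_\lambda(t,s)|\leq Ke^{-\kappa(t-s)}$ for all $s\leq t$ in $\T$.
\end{df}

\begin{theorem}[\cite{DKS}]
The system $x^\Delta=Ax$ is uniformly exponentially stable if and only if $\spec(A)\subset\cS_\T$.
\end{theorem}

\begin{prop}[\cite{DKS}]\label{popen}
The set $\cS_\T$ is open.
\end{prop}

\begin{proof}
Let $\lambda\in\cS_\T$. Choose $L>0$ such that $|e_\lambda(t,s)|\leq1/4$ for $t-s\geq L$. The entire functions $z\mapsto e_z(t,s)$ with $L\leq t-s\leq L+h$ are bounded by $e^{|z|(L+h)}$, so they are equicontinuous. Hence for $z$ near $\lambda$ they all have modulus at most $1/2$. Any interval with ends in $\T$ can be cut at points of $\T$ into intervals of such lengths and a remainder shorter than $L$. Thus $z\in\cS_\T$.
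\end{proof}

Let $\cP_h$ be the set of Borel probability measures on $[0,h]$. It is convex and weakly compact. For $\nu\in\cP_h$ put
\[
\xi_\mu(\lambda):=\frac{\log|1+\mu\lambda|}{\mu}\quad(\mu>0),\qquad \xi_0(\lambda):=\rea\lambda,
\]
\[
u_\nu(\lambda):=\int\xi_\mu(\lambda)\,d\nu(\mu),\qquad D_\nu:=\{\lambda\in\C:u_\nu(\lambda)<0\}.
\]
We have $-\infty\leq u_\nu(\lambda)\leq|\lambda|$ and $(-1/h,0)\subset D_\nu\subset\C_-$. The function $u_\nu(x+iy)$ is even in $y$ and nondecreasing in $|y|$. It is strictly increasing in $|y|$ unless $\nu$ is the Dirac measure $\delta_0$. For $\lambda\notin\R$ the map $\nu\mapsto u_\nu(\lambda)$ is continuous. For $\lambda\in\R$ it is upper semicontinuous, because the functions $\max\{\xi_\mu(\lambda),-N\}$ are continuous in $\mu$ and decrease to $\xi_\mu(\lambda)$ as $N\to\infty$.

We shall use two standard facts on subharmonic functions. For the background see \cite{HK,Ran}.

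\begin{prop}\label{ppot}
(i) Let $u(x+iy)$ be harmonic and nondecreasing in $y$ in the upper half of a disc centered on $\R$. Then its even extension, defined on $\R$ by the limit, is subharmonic in the disc.\\
(ii) Let $u$ be nonconstant and subharmonic in $\C$, and harmonic outside $(-\infty,-1/h]$. If $u(0)=0$ and $u(z)\leq C(1+|z|^{1/2})$, then $u$ is a positive multiple of $u_\nu$ for some $\nu\in\cP_h$.
\end{prop}

\begin{proof}
(i) For small $t>0$ the function $u(x+i(t+|y|))$ is harmonic off the axis, and near the axis it is the maximum of two harmonic functions. These subharmonic functions decrease to the even extension as $t\downarrow0$.

(ii) By the Hadamard representation of subharmonic functions of order less than one \cite[Chapter 4]{HK}, $u(z)=\int\log|1-z/t|\,dm(t)$, where $m$ is the Riesz measure of $u$ and $\int|t|^{-1}dm<\infty$. Take for $\nu$ the normalized image of $|t|^{-1}dm$ under the map $t\mapsto-1/t$.
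\end{proof}

\section{Stability sets}

For real $\tau\geq\inf\T$ let $\tilde\mu(\tau)$ be the graininess at the last point of $\T$ not exceeding $\tau$. For $s<t$ in $\T$ define $\nu_{s,t}\in\cP_h$ by
\[
\int f\,d\nu_{s,t}=\frac1{t-s}\int_s^tf(\tilde\mu(\tau))\,d\tau .
\]
This measure records the fraction of time spent in steps of each size. By \eqref{eexp},
\begin{equation}\label{elog}
\log|e_\lambda(t,s)|=(t-s)\,u_{\nu_{s,t}}(\lambda).
\end{equation}

\begin{df}
By $\cM_\T$ we denote the set of weak limits of sequences $\nu_{s_j,t_j}$ with $t_j-s_j\to\infty$. If $\cM_\T=\{\nu\}$, we say that $\T$ has the \emph{step distribution} $\nu$.
\end{df}

The set $\cM_\T$ is nonempty and compact.

\begin{theorem}\label{thformula}
$\cS_\T=\bigcap_{\nu\in\cM_\T}D_\nu$.
\end{theorem}

\begin{proof}
Let $u_\nu(\lambda)<0$ for all $\nu\in\cM_\T$. By compactness of $\cP_h$ and upper semicontinuity there are $L,\kappa>0$ such that $u_{\nu_{s,t}}(\lambda)\leq-\kappa$ whenever $t-s\geq L$. For $t-s<L$ we have $|e_\lambda(t,s)|\leq e^{|\lambda|L}$. So \eqref{elog} gives $\lambda\in\cS_\T$.

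Now let $\lambda\in\cS_\T$ and $\nu\in\cM_\T$. If $\lambda\notin\R$, then \eqref{elog} and continuity give $u_\nu(\lambda)<0$. If $\lambda\in\R$, then $\lambda+iy\in\cS_\T$ for some $y>0$ by Proposition~\ref{popen}, and $u_\nu(\lambda)\leq u_\nu(\lambda+iy)<0$.
\end{proof}

\begin{prop}\label{pmeas}
Every nonempty compact convex set $\cN\subset\cP_h$ is equal to $\cM_\T$ for a discrete time scale $\T$ with $\bar\mu_\T\leq h$.
\end{prop}

\begin{proof}
Put $\ell(0)=h$ and $\ell(\mu)=\mu\lceil h/\mu\rceil$ for $0<\mu\leq h$. Then $h\leq\ell\leq2h$, and $\ell$ has one-sided limits everywhere. Choose a sequence $\nu_j\in\cN$, $j\geq1$, having every element of $\cN$ as a subsequential limit. Let $\tilde\nu_j$ be the probability measure proportional to $\ell^{-1}\nu_j$. Let $Q_j:(0,1)\to[0,h]$ be a nondecreasing function that maps Lebesgue measure to $\tilde\nu_j$.

For $j^2\leq i<(j+1)^2$ let $\mu_i=Q_j(\omega_i)$, where $\omega_i$ is the fractional part of $i\sqrt2$. The $i$th \emph{block} consists of $\lceil h/\mu_i\rceil$ steps of length $\mu_i$ if $\mu_i>0$, and of $i$ steps of length $h/i$ if $\mu_i=0$. Its length is $\ell(\mu_i)$. We obtain $\T$ by placing the blocks one after another. The blocks with the same $j$ form the $j$th \emph{stage}.

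Let $f$ be continuous on $[0,h]$. Among any $N$ consecutive numbers $\omega_i$, the proportion lying in an interval differs from its length by $o(1)$ as $N\to\infty$. This holds uniformly in the interval and in the first index, since changing the first index only rotates the circle $\R/\Z$. Preimages of intervals under $Q_j$ are intervals, and $\ell f$ is a uniform limit of step functions. Hence the mean of $(\ell f)(\mu_i)$ over $N$ consecutive blocks of stage $j$ is $\int\ell f\,d\tilde\nu_j+o(1)$, uniformly in $j$ and in the first block. The same is true for $\ell$.

The integral of $f\circ\tilde\mu$ over the $i$th block differs from $(\ell f)(\mu_i)$ by at most $h|f(h/i)-f(0)|$, which tends to $0$. Thus for each $\varepsilon>0$ there is $C$ such that
\[
\Big|\int_Jf(\tilde\mu(\tau))\,d\tau-|J|\int f\,d\nu_j\Big|\leq\varepsilon|J|+C
\]
for every $j$ and every interval $J$ contained in stage $j$. Taking whole stages we get $\cN\subset\cM_\T$. An interval of length $L$ meets $O(1+\sqrt L)$ stages. So every $\nu\in\cM_\T$ satisfies $\int f\,d\nu\leq\max_{\nu'\in\cN}\int f\,d\nu'$ for all continuous $f$. By the separation theorem, $\nu\in\cN$.
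\end{proof}

In particular, every $D_\nu$ is a stability set.

\section{Characterization}

The following test for a given set will be used twice.

\begin{prop}\label{pbarrier}
Let $S\neq\C$ be open. Assume that for every $w$ in a dense subset of $\C\setminus S$ there is $\nu\in\cP_h$ with $u_\nu\leq0$ on $S\setminus\R$ and $u_\nu(w)\geq0$. Then $S=\cS_\T$ for a discrete time scale with $\bar\mu_\T\leq h$.
\end{prop}

\begin{proof}
The set $\cN=\{\nu\in\cP_h:u_\nu\leq0\text{ on }S\setminus\R\}$ is nonempty, compact and convex. Take $\T$ with $\cM_\T=\cN$. For $\nu\in\cN$ the function $u_\nu$ is either $\rea\lambda$ or strictly increasing in $|\ima\lambda|$. Since $S$ is open, it follows that $u_\nu<0$ on $S$. So $S\subset\cS_\T$ by Theorem~\ref{thformula}. The closed set $\C\setminus\cS_\T$ contains a dense subset of $\C\setminus S$, which gives the opposite inclusion.
\end{proof}

\begin{theorem}\label{thchar}
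For $S\subset\C$ and $h>0$ the following conditions are equivalent:\\
(i) $S=\cS_\T$ for a time scale with $\bar\mu_\T\leq h$,\\
(ii) $S=\cS_\T$ for a discrete time scale with $\bar\mu_\T\leq h$,\\
(iii) $S$ is open, $\emptyset\neq S\neq\C$, and \eqref{rule} holds for all integers $k,n\geq1$ and all $\lambda\in\C$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Then $S$ is open and $(-1/h,0)\subset S\subset\C_-$. The inequality in \eqref{rule} gives $k\xi_\mu(\lambda)\leq\sum_i\xi_\mu(\lambda_i)$ for $0<\mu\leq h$, and by continuity for $\mu=0$. Hence $ku_\nu(\lambda)\leq\sum_iu_\nu(\lambda_i)<0$ for every $\nu\in\cM_\T$. So $\lambda\in S$, and (iii) holds.

Assume (iii) and let $w\notin S$. By Proposition~\ref{pbarrier} it is enough to find $\nu\in\cP_h$ with $u_\nu\leq0$ on $S\setminus\R$ and $u_\nu(w)\geq0$. Suppose that there is none. Put $f_N(\mu)=\max\{\xi_\mu(w),-N\}$. Then the closed subsets
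\[
\{\nu:u_\nu(\lambda)\leq0\},\ \lambda\in S\setminus\R,\qquad
\Big\{\nu:\int f_N\,d\nu\geq0\Big\},\ N\geq1,
\]
of $\cP_h$ have empty intersection. By compactness there are $N$ and $\lambda_1,\ldots,\lambda_n\in S\setminus\R$, $n\geq1$, such that the compact convex set
\[
\Big\{\Big(-\int f_N\,d\nu,\ u_\nu(\lambda_1),\ldots,u_\nu(\lambda_n)\Big):\nu\in\cP_h\Big\}
\]
does not meet the nonpositive orthant of $\R^{n+1}$. Separating the two sets and taking Dirac measures for $\nu$, we get $c_0,\ldots,c_n\geq0$ with
\[
c_0f_N(\mu)<\sum_{i=1}^nc_i\,\xi_\mu(\lambda_i),\qquad 0\leq\mu\leq h.
\]
All the functions here are continuous. So we may perturb the $c_i$ to positive rationals and then make them positive integers. This gives $|1+\mu w|^{c_0}\leq\prod_i|1+\mu\lambda_i|^{c_i}$ on $[0,h]$. Now \eqref{rule}, with $\lambda_i$ repeated $c_i$ times, yields $w\in S$, a contradiction.
\end{proof}

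\section{Shape}

We call a function $r$ on a compact interval $J$ \emph{semiconcave} if there is $C$ such that for each $\alpha_0\in J$ one can find $l\in[-C,C]$ with
\begin{equation}\label{esemi}
r(\alpha)\leq r(\alpha_0)+l(\alpha-\alpha_0)+C(\alpha-\alpha_0)^2,\qquad\alpha\in J.
\end{equation}
Such functions are Lipschitz. All $C^2$ functions and their finite minima are semiconcave.

\begin{theorem}\label{thshape}
If $\cS_\T\neq\C_-$, then there is a unique continuous function $r:[0,\infty)\to[0,\infty)$, called the profile of $\T$, such that
\[
\cS_\T=\{-\alpha+iy:\ \alpha>0,\ y^2<\alpha\,r(\alpha)\}.
\]
Moreover:\\
(i) $r(0)=2/\max_{\nu\in\cM_\T}\int\mu\,d\nu>0$,\\
(ii) $\alpha+r(\alpha)$ is nondecreasing,\\
(iii) $r$ is semiconcave on every compact interval on which it is positive,\\
(iv) $r$ is locally Lipschitz on $[0,\infty)$,\\
(v) the height $\phi(\alpha)=\sqrt{\alpha r(\alpha)}$ satisfies $\phi\phi''\leq1+(\phi')^2$ wherever it is positive and twice differentiable.
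\end{theorem}

\begin{proof}
For $\lambda=-\alpha+iy\in\C_-$ put $\beta=|\lambda|^2/\alpha=\alpha+y^2/\alpha$. Then $|1+\mu\lambda|^2=1+\alpha\mu(\mu\beta-2)$, so
\[
\frac2\alpha\,u_\nu(\lambda)=F_\nu(\alpha,\beta):=\int\Big(\int_0^{\mu\beta-2}\frac{dt}{1+\alpha\mu t}\Big)d\nu(\mu).
\]
The function $F_\nu$ is smooth near each point with $\beta>\alpha\geq0$, with bounds independent of $\nu$. It is nonincreasing in $\alpha$, and
\begin{equation}\label{eF}
F_\nu\leq\beta\int\mu\,d\nu-2,\qquad
\frac{\partial F_\nu}{\partial\beta}=\int\frac{\mu\,d\nu}{1+\alpha\mu(\mu\beta-2)} .
\end{equation}
The first relation holds also for $\beta=\alpha$, and it is an equality for $\alpha=0$. We have $F_{\delta_0}=-2$. For $\nu\neq\delta_0$ the function $F_\nu$ increases strictly to $+\infty$ with $\beta$.

Since $\cS_\T\neq\C_-$, the set $\cM_\T$ contains some $\nu\neq\delta_0$. Put
\[
\psi_\nu(\alpha)=\inf\{\beta>\alpha:F_\nu(\alpha,\beta)\geq0\},\qquad\psi=\inf_{\nu\in\cM_\T}\psi_\nu .
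\]
These functions are nondecreasing, and $\psi$ is finite. On $\{\beta>\alpha\geq0\}$ the function $\max_{\nu\in\cM_\T}F_\nu$ is continuous. It is negative for $\beta<\psi(\alpha)$ and positive for $\beta>\psi(\alpha)$. Hence $\psi$ is continuous, and a nonreal $\lambda\in\C_-$ lies in $\cS_\T$ if and only if $\beta<\psi(\alpha)$. A real point lies in $\cS_\T$ if and only if some point above it does, so the same description holds for it. We put $r(\alpha)=\psi(\alpha)-\alpha$. Uniqueness is clear, and (i) and (ii) follow.

For each $\alpha_0\geq0$ some $\nu\in\cM_\T$ has $F_\nu(\alpha_0,\psi(\alpha_0))\geq0$. Call it \emph{active} at $\alpha_0$. Then $\psi\leq\psi_\nu$ with equality at $\alpha_0$, and by \eqref{eF}
\begin{equation}\label{eactive}
\int\mu\,d\nu\geq2/\psi(\alpha_0).
\end{equation}
Let $\alpha_0$ range over a compact interval on which $r>0$. By \eqref{eF} and \eqref{eactive}, $\partial F_\nu/\partial\beta$ has a positive lower bound near $(\alpha_0,\psi(\alpha_0))$, uniformly for the active measures. The implicit function theorem gives uniform $C^2$ bounds for $\psi_\nu$ on a neighborhood of $\alpha_0$ of fixed size. This proves (iii).

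In the variables $\alpha$ and $b=|\lambda|^2$ the expression $|1+\mu\lambda|^2=1-2\mu\alpha+\mu^2b$ is affine. So $u_\nu$ is concave on the convex set $\{\alpha>0,\ b>\alpha^2\}$. Therefore $\alpha\psi_\nu(\alpha)$, the lower boundary of $\{u_\nu\geq0\}$, is convex. Fix $R>0$. By \eqref{eactive}, the measures active at points of $[0,R]$ lie in a compact subset of $\cP_h\setminus\{\delta_0\}$. Hence there is one $\beta$ with $F_\nu(R+1,\beta)>0$ for all of them. The corresponding convex nondecreasing functions $\alpha\psi_\nu(\alpha)$ are uniformly bounded on $[0,R+1]$, so they are uniformly Lipschitz on $[0,R]$. The same is then true of their minimum $\alpha\psi(\alpha)$. Together with (iii) near $0$, this gives (iv).

Finally, in the upper half-plane $u_\nu=\rea g$, where $g'(z)=\int(1+\mu z)^{-1}d\nu$, and
\[
|g''(z)|\leq\int\frac{\mu\,d\nu}{|1+\mu z|^2}=\frac1y\,\frac{\partial u_\nu}{\partial y}.
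\]
Let $\nu$ be active at the point considered in (v), and let $y=\phi_\nu(\alpha)$ be the zero curve of $u_\nu$. Differentiating $u_\nu(-\alpha+i\phi_\nu(\alpha))=0$ twice we get $\phi_\nu|\phi_\nu''|\leq1+(\phi_\nu')^2$. Since $\phi_\nu$ touches $\phi$ from above, (v) follows.
\end{proof}

Statement (i) gives the osculating circle at the origin, compare \cite{Pou}. Statement (v) says that the solid obtained by rotating $\cS_\T$ about the real axis has nonnegative mean curvature at the corresponding boundary points. Statement (ii) settles when stability of one eigenvalue forces stability of another.

\begin{corr}
For $\lambda\in\C_-$ let $I(\lambda)=\big[\,|\rea\lambda|,\ |\lambda|^2/|\rea\lambda|\,\big]$. For $\lambda,\lambda'\in\C_-$, every stability set containing $\lambda$ contains $\lambda'$ if and only if $I(\lambda')\subset I(\lambda)$.
\end{corr}

\begin{proof}
Write $I(\lambda)=[\alpha,\beta]$ and $I(\lambda')=[\alpha',\beta']$. Sufficiency follows from $\beta'\leq\beta<\psi(\alpha)\leq\psi(\alpha')$. If $\beta'>\beta$, the stability set of $(2/\beta')\Z$ contains $\lambda$ but not $\lambda'$. If $\alpha'<c<\alpha$, consider $\rea z+c\log|1+\mu z|/\log\mu$ for $\mu>1$. This is a positive multiple of some $u_\nu$. For large $\mu$ it is negative at $\lambda$ and positive at $\lambda'$.
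\end{proof}

\begin{rem}
By \cite{PSW}, a nonreal $\lambda$ is exponentially stable in the nonuniform sense if and only if $\limsup_{t\to\infty}u_{\nu_{t_0,t}}(\lambda)<0$. Apply Proposition~\ref{pmeas} to the closed convex hull of the limit points of $\nu_{t_0,t}$. We see that, for bounded graininess, the set studied in \cite{PSW} coincides off the real axis with a stability set. So Theorem~\ref{thshape} describes its nonreal part as well.
\end{rem}

\section{Realization}\label{sreal}

In this section we construct time scales with prescribed stability sets. The bound on the graininess is finite, but it depends on the set.

By Theorem~\ref{thshape}, $\cS_\T$ is homeomorphic to $(\cS_\T\cap\R)\times(-1,1)$. We first find all possible real traces.

\begin{theorem}\label{thtrace}
A set $U\subset\R$ is equal to $\cS_\T\cap\R$ for some time scale with bounded graininess if and only if $U$ is open and $(-\varepsilon,0)\subset U\subset(-\infty,0)$ for some $\varepsilon>0$. The time scale can be chosen discrete and with a step distribution.
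\end{theorem}

\begin{proof}
Necessity has already been shown. For sufficiency choose a Schwartz function $f\geq0$ on $\R$ that is positive exactly on the open set $U\cup[0,1)$. For $0<a<\varepsilon$ let $H_a$ be the bounded harmonic function on $\{\rea w>0\}$ with boundary values $H_a(it)=f(-a-t^2)$. These boundary values form a bounded family of Schwartz functions, so $\nabla H_a$ is bounded uniformly in $a$. Consequently $H_a(\sqrt a)\to f(0)>0$ and $c:=\sqrt a/H_a(\sqrt a)\to0$ as $a\to0$. Fix $a$ such that $c|\nabla H_a|<1$.

The function $V(w)=\rea w-cH_a(w)$ increases with $\rea w$ and satisfies $V(\bar w)=V(w)$. Extend it by reflection in the imaginary axis. By Proposition~\ref{ppot}(i) we get a continuous subharmonic function on $\C$ with $V(-w)=V(w)$. Thus $u(z)=V(\sqrt{z+a})$ is well defined and subharmonic, and it is harmonic outside $(-\infty,-a]$. Moreover $u(0)=0$ and $u(z)\leq|z+a|^{1/2}$.

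By Proposition~\ref{ppot}(ii), $\{u<0\}=D_\nu$ for some $\nu\in\cP_{1/a}$. For $x\leq-a$ we have $u(x)=-cf(x)$, and $(-a,0)\subset D_\nu\subset\C_-$. So $D_\nu\cap\R=U$. It remains to apply Proposition~\ref{pmeas} to $\{\nu\}$.
\end{proof}

\begin{rem}
Consider the scalar system $x^\Delta=u$ with the feedback $u=kx$, and let $\bar\mu_\T>0$. By \cite{Bar}, the gains that make the closed loop positive and stable form the interval $[-1/\bar\mu_\T,0)$. The gains that make it merely stable can form any set $U$ from Theorem~\ref{thtrace}. If $U$ has infinitely many components, it is not semialgebraic. On such a time scale stability cannot be expressed by finitely many polynomial inequalities in the coefficients of the characteristic polynomial.
\end{rem}

Next we prescribe the whole set, beginning with analytic curves. It is essential that the number $\eta_0$ below does not depend on the distances between the zeros of $q$.

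\begin{prop}\label{panalytic}
For any $\rho,M>0$ there is $\eta_0>0$ with the following property. Let $q$ be holomorphic and bounded by $M$ in the complex $\rho$-neighborhood of an interval $[-R,0]$, and real at real points. Assume that $q(-R)<0$, $q(0)=0$, $q'(0)<0$, and that all zeros of $q$ in $[-R,0]$ are simple. Then for $0<\eta\leq\eta_0$ the set
\[
\Omega=\{x+iy:-R<x<0,\ y^2<\eta^2q(x)\}
\]
is equal to $D_\nu$ for some $\nu\in\cP_h$, where $h=8/(\eta^2|q'(0)|)$.
\end{prop}

\begin{proof}
The set $\Omega$ is a finite union of analytic Jordan domains with disjoint closures. Let $G$ be the Green function of $\C\setminus\overline\Omega$ with pole at infinity. It is positive and harmonic, it vanishes on $\partial\Omega$, and $G(\bar z)=G(z)$. At infinity $G(z)=\log|z|+O(1)$. We shall continue $G$ into $\Omega$ as a negative subharmonic function that is harmonic off the real axis. All constants in the symbols $O(\cdot)$ below depend only on $\rho$ and $M$.

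\emph{Step 1: coordinates.} Let $(a,b)$ be a component of $\{x\in[-R,0]:q(x)>0\}$. Let $\zeta$ solve
\[
\zeta''=\tfrac12q'(\zeta),\qquad\zeta(0)=a,\quad\zeta'(0)=0 .
\]
Then $(\zeta')^2=q(\zeta)$. The function $\zeta$ increases from $a$ to $b$ on an interval $[0,T]$, and it is even about $0$ and about $T$. By Cauchy's existence theorem it extends holomorphically to a strip about $\R$, with values within $\rho/4$ of $[-R,0]$ and with $\zeta'=O(1)$. The width of the strip depends only on $\rho$ and $M$. Put
\[
Z=\zeta+i\eta\zeta',\qquad Z(\theta+i\tau)=X(\theta,\tau)+iY(\theta,\tau).
\]
The map $Z$ sends $\R$ onto the component of $\partial\Omega$ through $a$ and $b$, and $[0,T]$ homeomorphically onto its upper arc. Reflections in the lines $\theta=0$ and $\theta=T$ correspond to complex conjugation of $Z$.

Fix $\theta\in\R$ and put
\[
s=\zeta(\theta),\qquad p=\zeta'(\theta),\qquad g=\zeta''(\theta)=\tfrac12q'(s),\qquad N=|g|+p^2.
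\]
Then $p,g=O(1)$, and $(p,g)\neq(0,0)$ because the zeros of $q$ are simple. Write $\zeta(\theta+i\tau)=\zeta_1(\tau)+i\zeta_2(\tau)$. At $\tau=0$ we have $\zeta_1=s$, $\zeta_1'=\zeta_2=0$ and $\zeta_2'=p$. Since $q$ is real on the real axis,
\[
\zeta_2''=O(|\zeta_2|),\qquad\zeta_1''=-g+O(|\zeta_1-s|+\zeta_2^2).
\]
Gronwall's inequality gives $\zeta_2''=O(|p\tau|)$ and $\zeta_1''=-g+O(N\tau^2)$. We have $X=\zeta_1+\eta\zeta_1'$ and $Y=\zeta_2+\eta\zeta_2'$. So, with $\varepsilon=|\tau|+\eta$,
\begin{equation}\label{eXY}
\begin{aligned}
X&=s+O(N\varepsilon^2),&\qquad X_\tau&=-g(\tau+\eta)+O(N\varepsilon^3),\\
Y&=p\big(\tau+\eta+O(\varepsilon^3)\big),&Y_\tau&=p\big(1+O(\varepsilon^2)\big).
\end{aligned}
\end{equation}

\emph{Step 2: reflection.} Let $\tau\geq0$. We have $q'(X)=2g+O(N\varepsilon^2)$ and $\eta^2N^2=O(p^2+\eta^2g^2)$. Hence \eqref{eXY} gives
\[
\frac{\partial}{\partial\tau}\big(Y^2-\eta^2q(X)\big)=2\varepsilon\,(p^2+\eta^2g^2)\big(1+O(\varepsilon^2)\big).
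\]
Fix $\delta=\delta(\rho,M)\leq1$ so that this is positive for $0\leq\tau\leq\delta$ and $0<\eta\leq\delta$. Since $Y^2=\eta^2q(X)$ at $\tau=0$, the strip $0<\tau<\delta$ is mapped by $Z$ into $\C\setminus\overline\Omega$. Thus $v=G\circ Z$ is positive and harmonic in this strip and vanishes for $\tau=0$. It extends to a harmonic function on $|\tau|<\delta$ that is odd in $\tau$. It is even in $\theta$ about $0$ and about $T$. From now on $\eta\leq\delta/8$, and $\eta$ is small in terms of $\rho$ and $M$.

Let $\Omega^+=\{x+iy\in\Omega:a<x<b,\ y>0\}$, and let $Q$ be the rectangle $0<\theta<T$, $-2\eta<\tau<0$. The top side of $Q$ is mapped onto the upper arc. By \eqref{eXY}, the other three sides are mapped into the closed lower half-plane. So $Z(\partial Q)$ has winding number $1$ about each point of $\Omega^+$. By the argument principle each $z\in\Omega^+$ has exactly one preimage $\Theta(z)\in Q$, and this preimage is simple. Hence $\Theta$ is holomorphic.

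Define $u=v\circ\Theta$ on $\Omega^+$. This function is harmonic, bounded and negative. At real points $Z'=p+i\eta g\neq0$, and the side $\tau>0$ is mapped outside $\overline\Omega$. So near the open upper arc $\Theta$ agrees with the local inverse of $Z$. Therefore $u$ continues $G$ harmonically across the arc.

\emph{Step 3: $u_y>0$ on $\Omega^+$.} Let $0<\theta<T$, so that $p>0$, and put $d=\min\{1,\theta,T-\theta\}$. In polar coordinates about $\theta$ we have $v=\sum_{n\geq1}c_n\varrho^n\sin n\varphi$ for $\varrho<\delta$. Since $v>0$ and $|\sin n\varphi|\leq n\sin\varphi$ for $0<\varphi<\pi$, we get $c_1>0$ and $|c_n|\leq nc_1\delta^{1-n}$. Thus the first and second derivatives of $v$ are $O(c_1)$ for $\varrho\leq\delta/2$. Moreover $v_\theta=0$ on the lines $\theta=0$ and $\theta=T$. It follows that at the point $\theta+i\tau$, where $|\tau|\leq2\eta$,
\begin{equation}\label{ev}
v_\tau=c_1(1+O(\eta)),\qquad v_\theta=O(c_1d).
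\end{equation}

We claim that
\begin{equation}\label{eNd}
Nd=O(p).
\end{equation}
The function $P=\zeta'$ satisfies the linear equation $P''=\frac12q''(\zeta)P$, and $P\geq0$ on $[0,T]$. So for $|t|\leq d$
\[
0\leq P(\theta+t)=p+gt+O\big((p+|g|)t^2\big).
\]
Take $|t|$ equal to a small fixed multiple of $d$, with $gt\leq0$. This gives $|g|d=O(p)$. Since $p^2=O(p)$, we obtain \eqref{eNd}.

In $Q$ we have $Y_\theta=-X_\tau=O(N\eta)$. Conformality of $Z$ together with \eqref{eXY}--\eqref{eNd} now gives
\[
|Z'|^2\,(u_y\circ Z)=Y_\theta v_\theta+Y_\tau v_\tau=c_1p\,(1+O(\eta))>0
\]
at all points of $\Theta(\Omega^+)$.

\emph{Step 4: the real axis.} Extend $u$ evenly to the whole component of $\Omega$. By Step 3 and Proposition~\ref{ppot}(i), it is subharmonic and negative there.

Consider the points $T+i\tau$ with $-\eta/2\leq\tau\leq0$. Here $p=0$ and $g=q'(b)/2<0$, so $Y=0$ and $X_\tau=|g|(\tau+\eta+O(\eta^3))>0$. Their images fill an interval $[b-\ell,b]$ with
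\[
\ell=|g|\eta^2\big(\tfrac38+O(\eta^2)\big)\geq\tfrac18\eta^2|q'(b)| .
\]
Near each of these points $Z$ is conformal, and by \eqref{eXY} it maps the side $\theta<T$ into the upper half-plane. By uniqueness of $\Theta$ and symmetry about $\theta=T$, the function equal to $u$ in $\Omega$ and to $G$ outside coincides with $v\circ Z^{-1}$ in a full neighborhood of the image point. So it is harmonic near $[b-\ell,b]$. In the same way it is harmonic near $a$.

Doing this for all components we get a subharmonic function $u$ on $\C$ that equals $G$ outside $\Omega$ and satisfies $\{u<0\}=\Omega$. The last component has $b=0$. Hence $u(0)=0$, and $u$ is harmonic outside $[-R,-1/h]$. Proposition~\ref{ppot}(ii) finishes the proof.
\end{proof}

We can now remove both analyticity and the assumption on the zeros.

\begin{theorem}\label{threal}
Let $r$ be semiconcave on $[0,R]$, with $r(0)>0>r(R)$. Then for every sufficiently small $\eta>0$ the set
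\[
S=\{-\alpha+iy:\ 0<\alpha<R,\ y^2<\eta^2\alpha\,r(\alpha)\}
\]
is the stability set of a discrete time scale with $\bar\mu_\T\leq8/(\eta^2r(0))$. If $r$ is real analytic on $[0,R]$ and has only simple zeros, the time scale can be chosen with a step distribution.
\end{theorem}

\begin{proof}
The last statement follows from Propositions~\ref{panalytic} and~\ref{pmeas} with $q(x)=-x\,r(-x)$.

In the general case let $C$ be as in \eqref{esemi}. For $\alpha_0\in[0,R]$, the corresponding $l$, and $0<\kappa\leq1$, consider the cubic polynomial
\[
\tilde r(\alpha)=r(\alpha_0)+\kappa+l(\alpha-\alpha_0)+\big(C+C_1(R-\alpha)\big)(\alpha-\alpha_0)^2 .
\]
We fix $C_1>0$ so large that $\tilde r(R+1)<0$ for all $\alpha_0$ and $\kappa$. On $[0,R]$ we have $\tilde r\geq r$. For a given $\alpha_0$, the zeros of $\tilde r$ are simple for all but finitely many $\kappa$, and we use only such $\kappa$.

The polynomials $q(x)=-x\,\tilde r(-x)$ have uniformly bounded coefficients, and $-q'(0)\geq r(0)$. So Proposition~\ref{panalytic} applies to all of them on $[-R-1,0]$ with the same $\eta_0$. Let $\eta\leq\eta_0$ and $h=8/(\eta^2r(0))$. For each of these polynomials we get $\nu\in\cP_h$ with
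\[
S\subset D_\nu=\{-\alpha+iy:0<\alpha<R+1,\ y^2<\eta^2\alpha\,\tilde r(\alpha)\}.
\]
If $w=-\alpha_0+iy$ with $0<\alpha_0<R$ and $y^2>\eta^2\alpha_0r(\alpha_0)$, then $w\notin D_\nu$ for small $\kappa$.

For $\alpha_0=R$ and small $\kappa$ we have $\tilde r(R)<0$. So we may also apply Proposition~\ref{panalytic} on $[-R,0]$. This gives a set $D_\nu\supset S$ that omits every $w$ with $\rea w\notin(-R,0)$.

The points $w$ of these two kinds are dense in $\C\setminus S$. The result follows from Proposition~\ref{pbarrier}.
\end{proof}

Thus a stability set may have corners, straight pieces of boundary, or infinitely many components. Away from the zeros of the profile, the regularity found in Theorem~\ref{thshape} is the exact one.

\begin{corr}
A positive function on $[0,R]$ is proportional to the restriction of the profile of a time scale if and only if it is semiconcave.
\end{corr}

\begin{proof}
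Necessity is Theorem~\ref{thshape}(iii). For sufficiency, continue the function linearly beyond $R$, with a sufficiently steep negative slope, until it becomes negative. The extension is semiconcave, and Theorem~\ref{threal} applies.
\end{proof}

For smooth sets the answer can be read from a picture. By a set with smooth boundary we mean the interior of a compact two-dimensional $C^\infty$ submanifold with boundary of the plane. Put $S_\eta=\{x+i\eta y:x+iy\in S\}$.

\begin{corr}\label{csmooth}
For a nonempty bounded open set $S\subset\C$ with smooth boundary the following conditions are equivalent:\\
(i) $S_\eta$ is a stability set for some $\eta>0$,\\
(ii) $S_\eta$ is the stability set of a discrete time scale for every sufficiently small $\eta>0$,\\
(iii) $S\subset\C_-$, $0\in\partial S$, $S$ is symmetric about $\R$, $\C\setminus S$ is connected, and every point of $\partial S$ with a vertical tangent is real and has nonzero curvature.
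\end{corr}

\begin{proof}
Clearly (ii) implies (i). Assume (i). By Theorem~\ref{thshape}, $S=\{y^2<q(x)\}$, where $q\geq0$ is Lipschitz, vanishes for $x\geq0$ and is positive just to the left of $0$. This gives the first four properties in (iii). Off the real axis $\partial S$ is locally a Lipschitz graph, so it has no vertical tangent there. Near a real boundary point $x_0$ we have $y^2\leq C|x-x_0|$ on $\partial S$. If the tangent at $x_0$ is vertical, this forces nonzero curvature.

Assume (iii). Each component of $\partial S$ is a Jordan curve whose leftmost and rightmost points $a$, $b$ are real. So it meets its mirror image and therefore coincides with it. Conjugation is then a nontrivial involution of a circle, and $a$, $b$ are its only fixed points. Hence the curve is given by $y^2=q(x)$, $a\leq x\leq b$, with $q$ smooth and positive on $(a,b)$.

Near an endpoint the curve is $x=f(y)$, where $f$ is smooth and even and $f''(0)\neq0$. A smooth even function is a smooth function of $y^2$ \cite{Whi}. So $q$ is smooth on $[a,b]$ and has simple zeros at $a$ and $b$.

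Since $\C\setminus S$ is connected, the finitely many boundary curves are not nested. Thus $S$ is the union of their interiors, the intervals $[a,b]$ are disjoint, and the last one ends at $0$. Extend $q$ smoothly, with negative values, to a larger interval $[-R,0]$. Then $r(\alpha)=q(-\alpha)/\alpha$ is smooth and $r(0)>0>r(R)$. Theorem~\ref{threal} gives (ii).
\end{proof}

\begin{ex}
The compression cannot be omitted. For the ellipse $(x+a)^2/a^2+y^2/b^2<1$ we have $r(\alpha)=b^2(2a-\alpha)/a^2$ on $[0,2a]$. By Theorem~\ref{thshape}(ii), it is not a stability set if $b>a$. For $b=a$ it is the stability set of $a^{-1}\Z$. For $b<a$ it is a sublevel set of the Green function of the complement of its focal segment, so it is a stability set by Proposition~\ref{ppot}(ii). This last case corresponds to the classical Chebyshev step sizes \cite{You}.
\end{ex}

\section{Conclusion}

For time scales with bounded graininess, the sets of uniform exponential stability have been characterized by the single closure rule \eqref{rule}. The disc and the half-plane, which suffice for positive systems, say little about the general case. The real trace of a stability set is arbitrary away from the origin, and every semiconcave profile with $r(0)>0>r(R)$ occurs after a compression. The explicit geometric classification covers bounded sets with smooth boundary and holds up to this compression. For other sets, and for the exact range of admissible compressions, the only complete criterion we have is \eqref{rule}. It would be interesting to compute that range from the boundary curve.

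\section*{Appendix}
\textbf{Calculus on time scales}\\
We recall only what is used above; see \cite{BP} for a full account. Let $\T\subset\R$ be closed and unbounded above. The \emph{forward jump} of $t\in\T$ is $\sigma(t)=\inf\{s\in\T:s>t\}$, and the \emph{graininess} is $\mu_\T(t)=\sigma(t)-t$. The \emph{delta derivative} of a continuous function $x$ on $\T$ is
\[
x^\Delta(t)=\frac{x(\sigma(t))-x(t)}{\mu_\T(t)}\ \text{ if }\mu_\T(t)>0,\qquad
x^\Delta(t)=\lim_{\T\ni s\to t}\frac{x(s)-x(t)}{s-t}\ \text{ if }\mu_\T(t)=0.
\]
On a discrete time scale, $x^\Delta=Ax$ is the explicit Euler scheme for $\dot x=Ax$ with variable steps. On any time scale this equation has a unique forward solution for each initial time and state. In the scalar case the solution is given by \eqref{eexp}. The product there converges absolutely, because the gaps in $[s,t]$ have total length at most $t-s$, and its factors are allowed to vanish. The system is \emph{uniformly exponentially stable} if there are $K,\kappa>0$ such that every solution starting at any $s\in\T$ satisfies $\|x(t)\|\leq Ke^{-\kappa(t-s)}\|x(s)\|$ for $t\geq s$.

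\end{document}
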